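\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gl}{\underline{\gamma}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Exact Exploration Threshold for Deterministic Arm-sampling under UCB, with Few or Many Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalvit and Zeevi proved that the Upper Confidence Bound (UCB) policy splits its pulls between two arms in asymptotically deterministic proportions, whatever the gap. We determine exactly how much exploration this requires. For the bonus $\sqrt{f(t)/N_i(t)}$ and $\sigma$-sub-Gaussian rewards, pull counts are asymptotically deterministic on all instances if and only if $f(n)/\sigma^2-2\log\log n-\log\log\log n\to\infty$. The same condition suffices for every arm, with arbitrary gaps, when there are $K=o(n)$ Gaussian arms, or $K\le n^\alpha$ sub-Gaussian arms with $\alpha<2/3$. With many arms the limit differs from the known noise-free formula: under logarithmic exploration, that formula is correct for all gaps if and only if $K=o(\log^3 n)$. Finally, for discrete rewards determinism itself can fail with $n^\alpha$ arms, for every $\alpha>6/7$.
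\end{abstract}

\section{Introduction}

\textbf{Background and motivation.} A bandit algorithm chooses its sample sizes from the data it collects. If the number of pulls $N_i(n)$ of arm $i$ is nevertheless asymptotic to a diverging deterministic sequence, then classical confidence intervals for that arm remain valid. This is the stability condition of Lai and Wei \cite{LW}. Kalvit and Zeevi \cite[Theorem 1]{KZ} showed that $N_i(n)/n$ has a deterministic limit under UCB in every gap regime. Their setting has two arms, rewards in $[0,1]$, and the bonus $\sqrt{f(t)/N_i(t)}$ with $f(t)=\rho\log t$, $\rho>1$. We ask how slowly $f$ may grow, and how many arms there may be, before this phenomenon disappears.

\textbf{An illustrative example with many arms.} Existing formulas for the allocation delete the noise and equate the indices. Take $f(t)=\rho\log t$, Gaussian rewards, one optimal arm, and $K-1$ arms with common gap $\sqrt{(K-1)f(n)/n}$. The noise-free calculation gives the optimal arm about $nK^{-1/3}$ pulls. Noise, however, lowers the mean number of pulls that each other arm needs by a fraction of order $1/\log n$. This hardly matters to those arms, but it frees about $n/\log n$ rounds in total. For $K=\sqrt n$, the optimal arm therefore receives polynomially more pulls than predicted. Its count is a small difference between two quantities of order $n$, so it is not evident that it concentrates at all.

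\textbf{Previous work.} Kalvit and Zeevi also treat a fixed number of arms with zero or large gaps, and they remark that $f=\omega(\log\log t)$ should suffice. Fan and Glynn \cite{FG} study fixed gaps. Chen and Lu \cite{CL} prove a central limit theorem for the counts of two sub-Gaussian arms when $f=\omega(\log\log t)$.

The closest results for many arms concern the horizon-aware policy, which uses $f(n)$ in every round. Khamaru and Zhang \cite{KhZ} take $f=2\log n$. They allow $\log K=o(\log n)$, provided a positive fraction of the arms is near-optimal. Han, Khamaru and Zhang \cite[Proposition 3.7]{HKZ} give non-asymptotic bounds for Gaussian rewards and $f=\omega(\log\log n)$. Their relative error carries a gap-dependent factor that can be of order $K^{1/3}$. For $f\asymp\log n$, it vanishes uniformly over bounded gaps when $K=o((\log n/\log\log n)^{3/2})$. Both papers center the counts at the noise-free allocation.

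In the other direction, Praharaj and Khamaru \cite{PK} prove instability when the exploration coefficient is of constant order. The trade-off between regret and the absolute variability of the counts is studied in \cite{CL2,WYZ}.

\textbf{Contributions.} We give a necessary and sufficient condition on $f$ (Theorems~\ref{t1} and~\ref{t2}). It closes the gap between bounded $f$ and $f=\omega(\log\log n)$, and it locates the threshold up to a bounded additive term. Sufficiency holds for the anytime policy of \cite{KZ}, for all gaps, and for up to $o(n)$ Gaussian arms. We then find the exact range of $K$ in which the noise-free formula is valid for canonical UCB (Theorem~\ref{t3}). We also show that general rewards require a polynomial restriction on $K$ (Theorem~\ref{t4}).

Several ingredients are classical. Describing an index policy by passage times below a common level is familiar from Gittins index theory \cite{We}, and \cite{WYZ} uses a related representation for a modified UCB policy. The Wald and overshoot calculations are in the style of nonlinear renewal theory \cite{Wo}. The expression $2\log\log n+\log\log\log n$ comes from the Darling--Erd\H{o}s theorem \cite{DE}. The main new step is to show that the total demand for pulls responds to the index level on a larger scale than it fluctuates.

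\textbf{Organization of the paper.} Section~\ref{model} sets up the problem, Section~\ref{main} states and discusses the results, and Section~\ref{end} lists open questions. The appendices contain the full proofs.

\section{The model and notation}\label{model}

\textbf{Notation.} Limits are as $n\to\infty$. We write $\Rightarrow$ for weak convergence and $\xrightarrow{p}$ for convergence in probability. ``With high probability'' (w.h.p.) means with probability tending to one. For a statement about a given arm $i$, this convergence is uniform in $i$.

\textbf{The model.} For each horizon $n$ there are $K\ge2$ arms. Both $K$ and the reward laws may depend on $n$. The $j$th pull of arm $i$ returns $X_{i,j}$. These variables are independent, and identically distributed in $j$ with mean $\mu_i\in[0,1]$. For a fixed $\sigma>0$, they satisfy
\[
\E e^{\lambda(X_{i,j}-\mu_i)}\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb R).
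\]
Rewards in $[0,1]$ qualify with $\sigma=1/2$. Arm~1 is optimal, possibly with ties, and $\Delta_i=\mu_1-\mu_i$. Let $\hat X_i(s)$ be the average of the first $s$ rewards of arm $i$, and let $N_i(t)$ be its count after $t$ rounds.

The exploration function $f\ge0$ is fixed, nondecreasing and unbounded. As in \cite{CL}, we assume that $f(t)/t^\beta$ is eventually nonincreasing for some $\beta\in(0,1)$. Put $\gamma_t=\sqrt{f(t)}$.

\begin{quote}
\textbf{Algorithm 1 (UCB).} Pull each arm once. At each \emph{decision time} $t\ge K$, select for round $t+1$ an arm maximizing the index $\hat X_i(N_i(t))+\gamma_t/\sqrt{N_i(t)}$. Ties are broken arbitrarily.
\end{quote}
Canonical UCB is the case $f(t)=\rho\log t$. We allow any $\rho>0$.

\section{Main results}\label{main}

For $m,\gamma>0$, define
\[
\tau_i(m,\gamma)=\min\Big\{s\ge1:\hat X_i(s)+\frac{\gamma}{\sqrt s}<\mu_1+\frac{\gamma}{\sqrt m}\Big\},\qquad
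\nu_i(m,\gamma)=\Big(\frac1{\sqrt m}+\frac{\Delta_i}{\gamma}\Big)^{-2}.
\]
The level $\mu_1+\gamma/\sqrt m$ is the index of a noiseless optimal arm after $m$ pulls. Arm $i$ needs $\tau_i$ pulls to fall below it, and would need $\nu_i$ without noise or rounding. Set
\[
F(m,\gamma)=\sum_i\E\tau_i(m,\gamma),\qquad \Phi(m,\gamma)=\sum_i\nu_i(m,\gamma).
\]
The noise-free allocation of \cite{KZ,KhZ,HKZ} is $\nu_i(m_n^\circ,\gamma_n)$, where $m_n^\circ$ solves $\Phi(m_n^\circ,\gamma_n)=n$. We replace $m_n^\circ$ by the deterministic number
\[
m_n=\min\{m\in\mathbb N:\ F(m,\gamma_t)\ge t\text{ for all integers }t\in[n/2,n]\}.
\]

\subsection{Asymptotics of arm-sampling rates}

\begin{theorem}[Deterministic sampling of every arm]\label{t1}
Suppose that
\begin{equation}\label{E}
f(n)/\sigma^2-2\log\log n-\log\log\log n\longrightarrow\infty,
\end{equation}
and that one of the following holds:
\begin{enumerate}[(a)]
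\item $K\le n^\alpha$ for a fixed $\alpha<2/3$;
\item $K=o(n)$, and the rewards are Gaussian with variances bounded away from zero.
\end{enumerate}
Then, for arbitrary gaps, $\min_i\nu_i(m_n,\gamma_n)\to\infty$, and for every $\eps>0$,
\begin{equation}\label{stable}
\max_{i\le K}\PP\left(\left|\frac{N_i(n)}{\nu_i(m_n,\gamma_n)}-1\right|>\eps\right)\longrightarrow0.
\end{equation}
Moreover, $n^{-1}\sum_i|N_i(n)-\nu_i(m_n^\circ,\gamma_n)|\xrightarrow{p}0$. If $K$ is bounded, then $m_n\sim m_n^\circ$.
\end{theorem}

\begin{remark}[Two arms]
For $K=2$, the fraction $\lambda=m_n^\circ/n$ solves $(1-\lambda)^{-1/2}-\lambda^{-1/2}=\Delta_2\sqrt{n/f(n)}$. Thus all three regimes of \cite[Theorem 1]{KZ} follow. For rewards in $[0,1]$, it is enough that $f(n)=\frac12\log\log n+\frac14\log\log\log n+\omega(1)$.
\end{remark}

\textbf{Discussion and intuition.} Earlier proofs make the noise negligible against the bonus at every sample size, which costs $f=\omega(\log\log n)$. Much less is needed. Long before an arm reaches its final count, its index only has to stay slightly above its mean. Condition \eqref{E} makes this likely for any one arm. Among many arms, some may still be starved, and $F$ accounts for their effect on the others.

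\textbf{Proof sketch.} We find a scale $G$ such that multiplying $m$ by $1+\eps$ raises $F$ by order $G$, whereas $\sum_i\tau_i$ fluctuates by $o(G)$. This determines the level of the winning index. The bonus varies with time, but $\min(\tau_i,m)$ is monotone in $\gamma$, which gives concentration uniformly in time. Early rounds need a separate argument. See Appendices~\ref{pass} and~\ref{pf1}.

\begin{theorem}[The exploration condition is necessary]\label{t2}
Consider two arms with the same law $\mathcal N(\mu,\sigma^2)$. If \eqref{E} fails, there is $c>0$ such that, for every $\delta\in(0,1/4]$,
\[
\limsup_{n\to\infty}\PP\big(N_1(n)\le\delta n\big)\ge c.
\]
In particular, there is no deterministic sequence $a_n$ with $N_1(n)/a_n\xrightarrow{p}1$.
\end{theorem}

\textbf{Discussion.} For $f(t)=\sigma^2(2\log\log t+a\log\log\log t)$ at large $t$, two identical Gaussian arms are sampled evenly if and only if $a>1$. The proof, in Appendix~\ref{pf2}, finds long periods during which one index stays above $\mu$ while the other falls below it.

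\subsection{Beyond arm-sampling rates}

The noise-free formula always gives the rates $N_i(n)/n$ in Theorem~\ref{t1}. It can still be wrong in ratio for the optimal arm, whose count is asymptotic to $m_n$.

\begin{theorem}[Range of the noise-free formula]\label{t3}
Let $f(t)=\rho\log t$ with $\rho>0$.
\begin{enumerate}[(I)]
\item If $K=o(\log^3n)$, then $m_n\sim m_n^\circ$ for arbitrary gaps. Hence \eqref{stable} holds with $m_n^\circ$ in place of $m_n$.
\item Let $K\le n^\alpha$ for a fixed $\alpha<1$. Let all rewards be Gaussian with variance $\sigma^2$, and let $\Delta_i=\sqrt{(K-1)f(n)/n}$ for $i\ge2$. There is $c>0$ such that, for large $n$,
\[
m_n/m_n^\circ\ge1+cK^{1/3}/\log n.
\]
Hence $N_1(n)/m_n^\circ\xrightarrow{p}1$ only if $K=o(\log^3n)$.
\end{enumerate}
\end{theorem}

The next result shows that the Gaussian assumption in case (b) cannot simply be removed.

\begin{theorem}[Random sampling with many discrete arms]\label{t4}
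Let $f(t)=\rho\log t$ with $\rho>0$, and let $\alpha\in(6/7,1)$. Along an infinite sequence of horizons, there are instances with $K\le n^\alpha$ and rewards in $[0,1]$, and numbers $b_n\to\infty$, such that $N_1(n)/b_n\Rightarrow\max(\xi,0)$, where $\xi$ is standard normal.
\end{theorem}

\textbf{Discussion.} In these instances, the inferior indices skip an interval just above $\mu_1$. The inferior arms then stop responding to the level, and the optimal arm absorbs all their fluctuations. Where Theorem~\ref{t1} applies, the usual inference is available for every arm.

\begin{corollary}
In the setting of Theorem~\ref{t1}, let $i=i_n$ be any deterministic sequence of arms whose variances $\sigma_i^2$ are bounded away from zero. Then $\sqrt{N_i(n)}\,\big(\hat X_i(N_i(n))-\mu_i\big)/\sigma_i\Rightarrow\mathcal N(0,1)$.
\end{corollary}

This follows by Anscombe's argument. Lyapunov's theorem applies at the count $s=\lfloor\nu_i(m_n,\gamma_n)\rfloor$. By \eqref{stable} and Kolmogorov's inequality, the centered reward sums at $s$ and $N_i(n)$ differ by $o_p(\sqrt s)$.

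\section{Concluding remarks and open problems}\label{end}

Condition \eqref{E} characterizes deterministic sampling over the $\sigma$-sub-Gaussian class, and it is the same for two Gaussian arms as for $o(n)$ of them. Two questions remain open. For canonical UCB with general bounded rewards, the largest admissible exponent of $K$ lies in $[2/3,6/7]$, and we have not determined it. We have also not identified the limiting law of $N_1(n)/n$ when the expression in \eqref{E} converges to a constant.

\appendix

\bigskip
\textbf{Addendum.} Appendix~\ref{aux} states two auxiliary facts, which are proved in Appendix~\ref{pff}. Appendix~\ref{pass} studies the passage times. Appendices~\ref{pf1}--\ref{pf4} prove the four theorems in order.

\section{Auxiliary results}\label{aux}

Except in Appendix~\ref{pf4}, we divide the rewards and $\gamma_t$ by $\sigma$. Thus $\sigma=1$ and $\Delta_i\le B$ for a constant $B$. Positive constants $c,C$ may depend on the fixed parameters of the model, and $c_\eps,C_\eps$ may also depend on $\eps$. Throughout, $n$ is large. Write
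\[
Y_{i,j}=X_{i,j}-\mu_i,\qquad S_i(s)=\sum_{j\le s}Y_{i,j},\qquad Z_i(s)=S_i(s)/\sqrt s,
\]
and drop $i$ when it is clear. The first fact is a standard peeling bound; a Gaussian bound of this order is used in \cite{HKZ}. The second is a standard type of maximal inequality, cf.\ \cite{Po}.

\begin{fact}\label{f1}
For $1\le a\le b$ and $x,y\ge0$,
\begin{align*}
\PP(Z(s)\le-y\text{ for some }s\in[a,b])&\le2\big(1+y\log(b/a)\big)e^{-y^2/2},\\
\PP(S(s)\le-xs\text{ for some }s\ge a)&\le e^{-ax^2/2}.
\end{align*}
\end{fact}

\begin{fact}\label{f2}
Let $A_1,\dots,A_K$ be independent, square-integrable, nondecreasing processes on $\{t_1,\dots,n\}$, with $A_i(t_1)=0$. Then
\[
\E\max_t\sum_i\big(\E A_i(t)-A_i(t)\big)\le2\Big(\sum_i\E A_i(n)^2\Big)^{1/2}.
\]
\end{fact}

Put $q(y)=ye^{-y^2/2}$ and $p(t)=q(\gamma_t)\log t$. Fact~\ref{f1} gives
\begin{equation}\label{cross}
\PP\Big(\min_{s\le b}Z(s)\le-y+1/y\Big)\le Cq(y)\log b\qquad(y,b\ge2).
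\end{equation}
Condition \eqref{E} is equivalent to $p(n)\to0$. Indeed, the latter says that $f(n)-\log f(n)-2\log\log n\to\infty$. The function $x-\log x$ has slope in $[1/2,1]$ for $x\ge2$, and it equals $2\log\log n+O(1)$ at $x=2\log\log n+\log\log\log n$.

\section{Passage-time estimates}\label{pass}

Assume the hypotheses of Theorem~\ref{t1}. The time $\tau_i(m,\gamma)$ is the first $s$ at which
\begin{equation}\label{below}
Z_i(s)<\Delta_i\sqrt s+\gamma\big(\sqrt{s/m}-1\big)=\gamma\big(\sqrt{s/\nu_i(m,\gamma)}-1\big).
\end{equation}
It is nondecreasing in $m$. For $s\le m$, the right side of \eqref{below} is nonincreasing in $\gamma$. Consequently
\[
T_i(m,\gamma):=\min\{\tau_i(m,\gamma),m\}
\]
is nondecreasing in $\gamma$. Also $\nu_i(m,\gamma)\le m$, with equality for $i=1$, and $\nu_i$ is nondecreasing in both arguments. Multiplying $m$ or $\gamma^2$ by $\lambda\ge1$ multiplies $\nu_i$ by at most $\lambda$.

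Set $t_0=\lceil n^{(1-\beta)/7}\rceil$ and $\gl=\gamma_{t_0}$. Then $q(\gl)\log n\le Cp(t_0)\to0$, and
\begin{equation}\label{scale}
\nu_i(m,\gamma_t)\ge(t/n)^\beta\nu_i(m,\gamma_n)\qquad(t_0\le t\le n).
\end{equation}

\begin{lemma}\label{l1}
Let $m\le4n$ be integers tending to infinity, and fix $\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item For each $i$, w.h.p.\ $T_i(m,\gamma)\ge(1-\delta)\nu_i(m,\gamma)$ for all $\gamma\ge\gl$.
\item W.h.p.\ $\sum_iT_i(m,\gamma_t)\ge(1-\delta)(t/n)^\beta\Phi(m,\gamma_n)$ for all $t\in[t_0,n]$.
\item At $(m,\gamma_t)$, both $\tau_i/\nu_i$ and $T_i/\nu_i$ tend to $1$ in $L^2$, uniformly in $i$ and $t\in[n/2,n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau,\nu$ for the values at $(m,\gamma)$, where $\gamma\ge2$. The right side of \eqref{below} is at most $-\gamma+1/\gamma$ for $s\le\nu/\gamma^4$. It is at most $-\delta\gamma/2$ for $\nu/\gamma^4\le s\le(1-\delta)\nu$. By \eqref{cross} and Fact~\ref{f1},
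\begin{equation}\label{low}
\PP(\tau\le(1-\delta)\nu)\le Cq(\gamma)\log n+C\gamma^2e^{-\delta^2\gamma^2/8}.
\end{equation}
The sub-Gaussian tail bound at $s=\lceil\nu(1+y/\gamma)^2\rceil$ gives
\begin{equation}\label{up}
\PP\big(\sqrt\tau>\sqrt\nu(1+y/\gamma)+1\big)\le e^{-y^2/2}\qquad(y\ge0).
\end{equation}

Sum \eqref{low} over $\gamma=(1+\delta)^k\gl$, $k\ge0$. The first term is $o(1)$, and each later term is at most half its predecessor. Between grid points, monotonicity gives $T_i\ge(1-\delta)(1+\delta)^{-2}\nu_i$. Since $\delta$ is arbitrary, (i) follows.

Give arm $i$ the weight $\nu_i(m,\gamma_n)$. The arms violating (i) with $\delta/2$ have expected total weight $o(\Phi(m,\gamma_n))$. Markov's inequality and \eqref{scale} give (ii).

Finally, $\nu_i(m,\gamma_t)\ge(m^{-1/2}+B/\gamma_t)^{-2}\to\infty$. So \eqref{low} and \eqref{up} give (iii) for $\tau_i$. Truncation at $m\ge\nu_i$ cannot increase the error.
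\end{proof}

\begin{lemma}\label{l2}
The number $m_n$ exists, and $\Phi(m_n,\gamma_n)\sim n$. In particular, $n/(2K)\le m_n\le2n$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. Let $m'$ be the largest integer with $\Phi(m',\gamma_n)\le(1-\delta)n$. Let $m''$ be the smallest with $\Phi(m'',\gamma_n)\ge(1+\delta)n$. Since $m\le\Phi(m,\gamma_n)\le Km$, Lemma~\ref{l1} applies to both. Part (iii) and \eqref{scale} give $F(m',\gamma_n)<n$, and $F(m'',\gamma_t)\ge t$ for $t\in[n/2,n]$. Thus $m'<m_n\le m''$. Now use $\Phi(m+1,\gamma_n)\le(1+1/m)\Phi(m,\gamma_n)$ and let $\delta\downarrow0$.
\end{proof}

From now on, $\nu_i$ without arguments means $\nu_i(m_n,\gamma_n)$. By Lemma~\ref{l2}, $\min_i\nu_i\to\infty$. Call a pair of integers $(m,t)$ \emph{central} if $m_n/2\le m\le2m_n$ and $n/2\le t\le n$. For such pairs, $\nu_i/4\le\nu_i(m,\gamma_t)\le2\nu_i$.

In case (a), let $H=\{i:\nu_i\ge\sqrt{m_n\log n}\}$. In case (b), let $H$ contain all arms. Define
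\[
G=m_n^{-1/2}\sum_{i\in H}\nu_i^{3/2}.
\]
In case (a) we have $m_n\ge n^{1/3}$. So $1\in H$ and $G\ge m_n$ in both cases. We claim that
\begin{equation}\label{G}
\sum_i\nu_i^2\le2G^2,\qquad \sum_im_n(\nu_i/m_n)^7\le2G.
\end{equation}
Since $\nu_i\le m_n$, the sums over $H$ are at most $m_nG\le G^2$ and $G$, respectively. Outside $H$ we have $\nu_i/m_n\le n^{-1/7}$, which proves the second bound. Also $\sum_{i\notin H}\nu_i^2\le Km_n\log n$, which is at most $G^2$ if $m_n\ge K\log n$. If $m_n<K\log n$, then $\sum_{i\notin H}\nu_i\le K^{3/2}\log n=o(n)$. Hence $G\ge(n/2)m_n^{-1/4}\ge cn^{3/4}$, whereas $Km_n\log n\le n^{4/3}$. This proves \eqref{G}.

\begin{lemma}[Response to the level]\label{l3}
Fix $\eps>0$. If $(m,t)$ and $(m',t)$ are central and $m'\ge(1+\eps)m$, then $F(m',\gamma_t)-F(m,\gamma_t)\ge c_\eps G$.
\end{lemma}

\begin{proof}
Fix $i\in H$. Write $\gamma=\gamma_t$, $\nu=\nu_i(m,\gamma)$, $\tau=\tau_i(m,\gamma)$ and $\tau'=\tau_i(m',\gamma)$. Put
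\[
d=\gamma/\sqrt\nu=\Delta_i+\gamma/\sqrt m,\qquad h=\gamma/\sqrt m-\gamma/\sqrt{m'}\ge c_\eps\gamma/\sqrt m.
\]
It suffices to prove $\E(\tau'-\tau)\ge ch\nu/d$, because $h\nu/d\ge c_\eps\nu_i^{3/2}/\sqrt{m_n}$ and the other arms contribute nonnegatively.

The times $\tau$ and $\tau'$ are the first at which
\[
W(s)=S(s)+\gamma\sqrt s-ds\qquad\text{and}\qquad W'(s)=W(s)+hs
\]
are negative. They have finite means by \eqref{up}. The increments of both processes are at least $Y_s-d$. Let $(\mathcal F_s)$ be the filtration of this arm's rewards. Since $W'(\tau')<0$, Wald's identity gives
\begin{equation}\label{wald}
d\,\E[\tau'-\zeta\mid\mathcal F_\zeta]\ge W'(\zeta)^+\qquad\text{for every stopping time }\zeta\le\tau'.
\end{equation}
Let $R=-W(\tau)$ be the overshoot, so that $R\le d+|Y_\tau|$. For $\lambda>0$ we have $\E e^{\lambda|Y_\tau|}\le\E\sum_{j\le\tau}e^{\lambda|Y_j|}\le2e^{\lambda^2/2}\E\tau$. Jensen's inequality, with $\lambda=\sqrt{\log n}$, yields
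\begin{equation}\label{over}
\E R\le d+C\sqrt{\log n}.
\end{equation}

\emph{Case (a).} Taking $\zeta=\tau$ gives $d\,\E(\tau'-\tau)\ge h\E\tau-\E R$. Since $i\in H$, we have $h\nu\ge c_\eps\gamma\sqrt{\log n}$. Thus $\E R=o(h\nu)$ by \eqref{over}, and $\E\tau\sim\nu$ finishes this case.

\emph{Case (b), $d>2B$.} Here $\gamma/\sqrt m>d/2$, so $h/d\ge c_\eps$. Moreover $\nu_i(m',\gamma)=\nu(1-h/d)^{-2}\ge\nu+2h\nu/d$. The claim follows from Lemma~\ref{l1}(iii).

\emph{Case (b), $d\le2B$.} Given $\mathcal F_{s-1}$ and $\tau\ge s$, the event $\tau=s$ has the form $Y_s<b$ for some $b\le2B$, and then $R=b-Y_s$. The logarithmic derivative of a normal distribution function is decreasing. It is therefore at least a constant $\kappa>0$ on $(-\infty,2B]$, uniformly over the allowed variances. Hence $\PP(R>x\mid\tau)\le e^{-\kappa x}$.

If $R\le h\tau/2$, then $\tau'>\tau$. If also $Y_{\tau+1}\ge2B+1$, then $W'(\tau+1)\ge1+h\tau/2$. Applying \eqref{wald} with $\zeta=\min(\tau+1,\tau')$ gives
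\[
d\,\E(\tau'-\tau)\ge c\,\E\big[(1+h\tau/2)(1-e^{-\kappa h\tau/2})\big]\ge c'h\E\tau,
\]
where we used $1-e^{-x}\ge x/(1+x)$.
\end{proof}

For central $(m,t)$, let $\bar\tau_i(m,t)$ be the first $s$ at which \eqref{below} holds for all $\gamma\in[\gl,\gamma_t]$ simultaneously.

\begin{lemma}[Fluctuations]\label{l4}
Uniformly over central $(m,t)$, both $\sum_iT_i(m,\gamma_t)$ and $\sum_i\bar\tau_i(m,t)$ differ from $F(m,\gamma_t)$ by $o(G)$ in $L^1$.
\end{lemma}

\begin{proof}
By independence, Lemma~\ref{l1}(iii) and \eqref{G}, the variance of $\sum_iT_i$ is $o(G^2)$. Since $T_i\le\tau_i\le\bar\tau_i$, it remains to prove $\sum_i\E(\bar\tau_i-T_i)=o(G)$.

If $\tau_i\le m$, monotonicity in $\gamma$ gives $\bar\tau_i=\tau_i$. Thus $\bar\tau_i-T_i=(\bar\tau_i-m)^+$. For $s\ge m$, the event $\bar\tau_i>s$ forces $Z_i(s)\ge\Delta_i\sqrt m+\gl(\sqrt{s/m}-1)$. Therefore
\[
\E(\bar\tau_i-m)^+\le e^{-\Delta_i^2m/2}\sum_{s\ge m}e^{-\gl^2(\sqrt{s/m}-1)^2/2}\le e^{-\Delta_i^2m/2}(1+Cm/\gl).
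\]
The last factor is $o(m_n)$. Since $\Delta_i\sqrt{m_n}=\gamma_n(\sqrt{m_n/\nu_i}-1)$, the first is at most $C(\nu_i/m_n)^7$. Now sum using \eqref{G}.
\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{pf1}

Fix $\eps\in(0,1/10)$.

\subsection{An upper bound on every count}

Let $m=\lceil(1+\eps)m_n\rceil$. We first show that w.h.p.
\begin{equation}\label{level}
\sum_iT_i(m,\gamma_t)>t\qquad\text{for all }t\in[t_0,n].
\end{equation}
Fix $\delta\in(0,1/2)$ and put $t_1=\lceil(1-\delta)n\rceil$. For $t\le t_1$, the ratio $(t/n)^\beta n/t$ exceeds a constant greater than one. So Lemma~\ref{l1}(ii), with a small enough tolerance, and Lemma~\ref{l2} cover this range.

For $t\in[t_1,n]$, the mean of the left side of \eqref{level} is at least $t+c_\eps G$. This follows from the definition of $m_n$ and Lemmas~\ref{l3} and~\ref{l4}. Its deviation from the mean at $t_1$ is $o_p(G)$. The increments $A_i(t)=T_i(m,\gamma_t)-T_i(m,\gamma_{t_1})$ are nondecreasing, and $\|A_i(n)\|_2\le(2\delta+o(1))\nu_i$ by \eqref{scale} and Lemma~\ref{l1}(iii). Fact~\ref{f2}, \eqref{G} and Markov's inequality bound the failure probability by $C_\eps\delta+o(1)$. Letting $\delta\downarrow0$ proves \eqref{level}.

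On \eqref{level}, at each decision time $t\in[t_0,n)$ some arm $j$ has $N_j(t)<\tau_j(m,\gamma_t)$. The winning index is then at least $\mu_1+\gamma_t/\sqrt m$.

Fix $i$ and let $s=\lceil(1+\eps)\nu_i(m,\gamma_n)\rceil$. If $N_i(n)>s$, then arm $i$ is selected with count $s$ at some decision time $t\ge s$. If $t\ge t_0$, this requires $Z_i(s)\ge\gl(\sqrt{1+\eps}-1)$, which has probability $o(1)$.

If $t<t_0$, then $K,s<t_0$, so $s/m\le2t_0^2/n\to0$. Hence
\[
\Delta_i\sqrt s/\gamma_n\ge\sqrt{1+\eps}-\sqrt{s/m}\ge1+\eps/3.
\]
W.h.p.\ $Z_i(s)\le\eps\gamma_n/6$. The index of arm $i$ is then at most $\mu_1-x$, where $x=\eps\gamma_n/(6\sqrt s)$. The same must hold for arm~1. Since $\gamma_t\ge\gamma_s$, either $Z_1(r)\le-\gamma_s$ for some $r\le s$, or $S_1(r)\le-xr$ for some $r>s$. By Fact~\ref{f1}, this has probability at most $Cp(s)+e^{-\eps^2\gamma_n^2/72}$. That is $o(1)$, because $s\to\infty$ uniformly in $i$.

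We conclude that $N_i(n)\le s\le(1+3\eps)\nu_i$ w.h.p.

\subsection{A lower bound for the optimal arm}

Put $\ell_k=\lfloor(1-k\eps)m_n\rfloor$ for $k=1,2,3$. We show that $N_1(n)>\ell_2$ w.h.p.

By minimality of $m_n$, some $t^*\in[n/2,n]$ satisfies $F(m_n-1,\gamma_{t^*})<t^*$. Write $\bar\tau_i=\bar\tau_i(\ell_1,t^*)$. Lemmas~\ref{l3} and~\ref{l4} give, w.h.p.,
\begin{equation}\label{short}
\sum_i\bar\tau_i\le t^*-c_\eps G.
\end{equation}
By Lemma~\ref{l1}(i), w.h.p.\ $\tau_1(\ell_1,\gamma)>\ell_2$ for all $\gamma\ge\gl$. Work on these two events, and suppose that $N_1(n)\le\ell_2$.

At every decision time $t\in[t_0,t^*)$, the index of arm~1 is then at least $\mu_1+\gamma_t/\sqrt{\ell_1}$. So no arm $i$ is selected with count $\bar\tau_i$ at those times. If $K\ge t_0$, there are no earlier decision times. Then $t^*=\sum_iN_i(t^*)\le\sum_i\bar\tau_i$, contradicting \eqref{short}.

Now let $K<t_0$, so that $G\ge m_n\ge n/(2t_0)$. Call arm $i$ \emph{light} if $\nu_i<n/t_0^4$, and \emph{heavy} otherwise.

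\emph{Light arms.} Let $s_0=\lceil n/t_0^3\rceil\ge t_0$. Selecting a light arm with count $s_0$ before time $t^*$ requires $Z_i(s_0)\ge\sqrt{t_0}-1$, by \eqref{below}. A union bound over fewer than $t_0$ arms excludes this w.h.p. The light arms then receive at most $Ks_0\le2n/t_0^2=o(G)$ pulls by time $t^*$.

\emph{Heavy arms.} We have $\gamma_n^2\le Cn^\beta$ and $\gl\le C\sqrt{t_0}$. So every heavy arm $j$ satisfies
\begin{equation}\label{eta}
\big(\Delta_j+\gamma_n/\sqrt{\ell_1}\big)\sqrt{t_0}\le\gamma_n\sqrt{2t_0^5/n}\le C/t_0\le1/\gl.
\end{equation}
Suppose a heavy arm $i$ is selected with count $\bar\tau_i$ at a decision time $t<t_0$. At that count, \eqref{below} holds with $(m,\gamma)=(\ell_1,\gl)$. Since $\bar\tau_i\le t\le\ell_1$, it also holds with $\gamma_t$ in place of $\gl$. Every index at time $t$ is therefore below $\mu_1+\gamma_t/\sqrt{\ell_1}$. By \eqref{eta},
\begin{equation}\label{early}
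\min_{r\le t}Z_i(r)<-\gl+1/\gl,\qquad \min_{r\le t}Z_j(r)<-\gamma_t+1/\gl\quad\text{for all heavy }j\ne i.
\end{equation}

Cover $[K,t_0)$ by the blocks $[a_k,a_k^2)$, where $a_k=K^{2^k}<t_0$. By \eqref{cross}, the first event in \eqref{early} occurs for some $t$ in block $k$ with probability at most $Cq(\gl)\log a_k$. Once $a_k$ exceeds a constant $a_*$, the event for each $j$ occurs in that block with probability at most $Cp(a_k)\le1/2$. These events involve different arms, so they are independent.

Let $J$ be the number of heavy arms. If $a_k>a_*$, the other arms and the union over $i$ together contribute a factor $J2^{-(J-1)}\le1$. Otherwise they contribute at most $J\le K\le a_*$. Since $\sum_k\log a_k\le2\log t_0$, the probability that \eqref{early} holds for some heavy $i$ and some $t\in[K,t_0)$ is $O(p(t_0))=o(1)$.

Outside events of vanishing probability, we have thus obtained $t^*\le\sum_i\bar\tau_i+o(G)$. This again contradicts \eqref{short}.

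\subsection{Closing the loop}

W.h.p., arm~1 is selected with count $\ell_2$ at some random decision time $t<n$. This time satisfies $t\ge\max(K,\ell_2)\ge\sqrt n/2\ge t_0$. W.h.p.\ we also have $Z_1(\ell_2)<\gl(\sqrt{\ell_2/\ell_3}-1)$. All indices at time $t$ are then below $\mu_1+\gamma_t/\sqrt{\ell_3}$, so
\[
N_i(t)\ge T_i(\ell_3,\gamma_t)\qquad\text{for every }i.
\]
Summing and using Lemma~\ref{l1}(ii) gives $t\ge(1-4\eps)(t/n)^\beta n$ w.h.p. For each $i$, Lemma~\ref{l1}(i) now gives, w.h.p.,
\[
N_i(n)\ge(1-4\eps)(t/n)^\beta\nu_i\ge(1-4\eps)^{1/(1-\beta)}\nu_i.
\]
Since $\eps$ is arbitrary, \eqref{stable} follows.

In particular, $\E(\nu_i-N_i(n))^+=o(\nu_i)$ uniformly. As $\sum_i\nu_i=n+o(n)$, we get $\E\sum_i|N_i(n)-\nu_i|=o(n)$. Monotonicity in $m$ gives
\[
\sum_i|\nu_i-\nu_i(m_n^\circ,\gamma_n)|=|\Phi(m_n,\gamma_n)-n|=o(n).
\]
This proves the assertion about rates. The term $i=1$ shows that $|m_n-m_n^\circ|=o(n)$, so $m_n\sim m_n^\circ$ for bounded $K$. \hfill$\square$

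\section{Proof of Theorem~\ref{t2}}\label{pf2}

\textbf{Choosing the time window.} Let $Q(u)=q(\gamma_{\lfloor e^u\rfloor})$. For large $u$, this function is nonincreasing, and it tends to zero. Since \eqref{E} fails, we can fix $b\in(0,1/8]$ with $2b<\limsup_uuQ(u)$. There are arbitrarily large $u$ such that
\begin{equation}\label{window}
v:=u+b/Q(u)\quad\text{satisfies}\quad Q(v)\ge Q(u)/2.
\end{equation}
Otherwise, start from a large $u_0$ and iterate $u_{k+1}=u_k+b/Q(u_k)$. Each step at least halves $Q$, so $u_{k+1}\le u_0+2b/Q(u_k)$. Then $uQ(u)\le u_0Q(u_k)+2b$ on $[u_k,u_{k+1}]$, contradicting the choice of $b$.

\textbf{Starving one arm.} Let $u\to\infty$ subject to \eqref{window}, and put $t=\lfloor e^u\rfloor$ and $n=\lfloor e^v\rfloor$. Consider the independent events
\begin{align*}
E_1&=\{Z_1(s)<-\gamma_n\text{ for some }s\in[e^{(u+v)/2},\delta n]\},\\
E_2&=\{Z_2(r)>-\gamma_t\text{ for all }r\in[\delta t,n]\}.
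\end{align*}
By Fact~\ref{f1}, $\PP(E_2^c)\le2b+o(1)\le1/2$. On $E_2\cap\{N_2(t)>\delta t\}$, the index of arm~2 exceeds $\mu$ at all decision times in $[t,n)$. A count $s$ as in $E_1$ cannot be reached before time $t$, and it gives arm~1 an index below $\mu$ up to time $n$. So arm~1 never passes that count. Therefore
\begin{equation}\label{two}
\PP(N_2(t)\le\delta t)+\PP(N_1(n)\le\delta n)\ge\PP(E_1)/2.
\end{equation}

\textbf{A lower bound on $\PP(E_1)$.} Write $\gamma=\gamma_n$, and let $\Psi$ be the standard normal tail function. By \eqref{window}, $v-u\ge b/(2q(\gamma))$. Define
\[
s_j=\lceil e^{(u+v)/2+2j/\gamma^2}\rceil,\qquad1\le j\le J:=\lfloor b\gamma^2/(16q(\gamma))\rfloor.
\]
For large $u$, these counts lie in the range defining $E_1$. Since $s_1/\gamma^2\to\infty$, we have $\log(s_{j+l}/s_j)\ge l/\gamma^2$. Let $U$ be the number of $j$ with $Z_1(s_j)<-\gamma$. Then $\E U=J\Psi(\gamma)\to b/(16\sqrt{2\pi})$.

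If $\xi,\xi'$ are jointly standard normal with correlation $r\in[0,1)$, then
\[
\PP(\xi>\gamma,\xi'>\gamma)=2\PP(\gamma<\xi\le\xi')\le2\Psi(\gamma)\Psi\Big(\gamma\sqrt{\tfrac{1-r}{1+r}}\Big),
\]
as one sees by conditioning on $\xi$. For the counts $s_j$ and $s_{j+l}$ we have $r=\sqrt{s_j/s_{j+l}}$, so $(1-r)/(1+r)\ge\tanh(l/(4\gamma^2))$. The last factor above is thus at most
\[
e^{-l/16}\ \text{ for }l\le\gamma^2,\qquad e^{-\gamma^2/16}\ \text{ for }\gamma^2<l\le\gamma^3,\qquad2\Psi(\gamma)\ \text{ for }l>\gamma^3.
\]
Its sum over $l\le J$ is bounded. Hence $\E U^2=O(1)$, and $\PP(E_1)\ge(\E U)^2/\E U^2\ge c$, with $c$ independent of $\delta$.

Ties have probability zero, so $N_1$ and $N_2$ have the same law. The first assertion now follows from \eqref{two}. If $N_1(n)/a_n\xrightarrow{p}1$, symmetry would force $a_n\sim n/2$, which contradicts that assertion. \hfill$\square$

\section{Proof of Theorem~\ref{t3}}\label{pf3}

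Let $m\le4n$ tend to infinity and let $t\in[n/2,n]$. For any arm, use the notation $\gamma,\nu,\tau,d,R$ from the proof of Lemma~\ref{l3}. Now $\gamma^2\asymp\log n$. Wald's identity gives $d\,\E\tau=\gamma\E\sqrt\tau+\E R$. Since $\gamma/d=\sqrt\nu$, this rearranges to
\begin{equation}\label{id}
\E\tau=\nu-\E(\sqrt\tau-\sqrt\nu)^2+2\E R/d.
\end{equation}
The bound \eqref{over} used only $\E\tau=O(n)$, and it gives $\E R/d\le C\sqrt\nu$.

By \eqref{low}, $\PP(\tau\le\nu/4)\le n^{-c}$. For $0\le y\le\gamma/2$, Fact~\ref{f1} gives
\[
\PP\big(\nu/4<\tau\le\nu(1-y/\gamma)^2\big)\le2(1+y\log4)e^{-y^2/2}.
\]
Together with \eqref{up}, these bounds yield $\E(\sqrt\tau-\sqrt\nu)^2\le C(1+\nu/\gamma^2)$. Hence
\begin{equation}\label{err}
|F(m,\gamma_t)-\Phi(m,\gamma_t)|\le C\Phi(m,\gamma_t)/\log n+CK\sqrt n.
\end{equation}

The derivative of $m\mapsto\Phi(m,\gamma_n)$ is $\sum_i(\nu_i(m,\gamma_n)/m)^{3/2}$. It is nonincreasing, and it changes by at most a constant factor when $m$ doubles. At $m_n^\circ$ it equals $D/m_n^\circ$, where
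\[
D=(m_n^\circ)^{-1/2}\sum_i\nu_i(m_n^\circ,\gamma_n)^{3/2}\ge m_n^\circ.
\]
H\"older's inequality gives $D^{3/2}\ge D\sqrt{m_n^\circ}\ge n^{3/2}K^{-1/2}$. Thus $D\ge nK^{-1/3}$, a bound also found in \cite[Lemma 6.1]{HKZ}.

\subsection{Proof of part (I)}
Fix $\eps\in(0,1/2)$. For $m\le2m_n^\circ$, the error in \eqref{err} is $O(n/\log n)=o(D)$. At $m=\lceil(1+\eps)m_n^\circ\rceil$, \eqref{scale} therefore gives
\[
F(m,\gamma_t)\ge(t/n)(n+c\eps D)-o(D)\ge t\qquad(n/2\le t\le n).
\]
At $m=\lfloor(1-\eps)m_n^\circ\rfloor$, we have $F(m,\gamma_n)\le n-c\eps D+o(D)<n$. So $m_n\sim m_n^\circ$. \hfill$\square$

\subsection{Proof of part (II)}
Take $(m,t)=(m_n,n)$. By Lemma~\ref{l2}, every arm has $\nu\ge cn/K\ge cn^{1-\alpha}$. At $s=\lfloor\nu(1-1/\gamma)^2\rfloor$, the right side of \eqref{below} is at least $-2$. So $\PP(\tau\le s)\ge\Psi(2)$, and $\E(\sqrt\tau-\sqrt\nu)^2\ge\Psi(2)\nu/\gamma^2$. By \eqref{id}, $\E\tau\le\nu(1-c/\log n)$ for every arm. Since $F(m_n,\gamma_n)\ge n$, concavity gives
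\[
cn/\log n\le\Phi(m_n,\gamma_n)-n\le D(m_n/m_n^\circ-1).
\]
It remains to show that $D\le CnK^{-1/3}$. Put $y=\sqrt{n/((K-1)m_n^\circ)}$. The definitions give
\[
m_n^\circ=n\big(1-(1+y)^{-2}\big)\le2ny,\qquad D=m_n^\circ+ny(1+y)^{-3}\le2m_n^\circ.
\]
The first relation implies $(m_n^\circ)^{3/2}\le2n^{3/2}(K-1)^{-1/2}$, and the second finishes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{t4}}\label{pf4}

\textbf{The horizons.} Write $\gamma=\gamma_n=\sqrt{\rho\log n}$. We use horizons for which
\begin{equation}\label{hole}
\frac j{2s}+\frac\gamma{\sqrt s}\notin(1,1+\gamma^{-7}]\qquad\text{for all integers }1\le s\le\lceil4\gamma^2\rceil,\ 0\le j\le s.
\end{equation}
There are infinitely many. Indeed, the excluded values of $\gamma$ in $[g,g+1]$ lie in $O(g^4)$ intervals of length $O(g^{-6})$. They leave a free interval of length at least $cg^{-4}$, while the spacing of the $\gamma_n$ there is exponentially small in $g^2$.

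\textbf{The instance.} Fix $a\in(1-\alpha,1/7)$, and put $k=\lfloor n^a\rfloor$ and $L=\lfloor n^{6/7}\rfloor$. Arm~1 always pays $1$. There are $L$ noisy arms, each paying $0$ or $1/2$ with equal probability. There are also $M$ constant arms paying $1-\gamma/\sqrt{k-1/2}$. For $i\ge2$, let
\[
\theta_i=\min\{s:\hat X_i(s)+\gamma/\sqrt s\le1\},\qquad\text{and put}\quad V=n-\sum_{i\ge2}\theta_i.
\]
A constant arm has $\theta_i=k$, and a noisy arm has $\gamma^2\le\theta_i\le\lceil4\gamma^2\rceil$. Choose $M$ so that $0\le\E V<k$. Since $L\gamma^2=o(n/k)$, we have $n=M(k+o(1))$ and $K\sim n^{1-a}=o(n^\alpha)$.

For a noisy arm, $\sum_{j\le s}X_{i,j}+\gamma\sqrt s-s$ is nonincreasing on $s\ge\gamma^2$. In that range, $\theta_i\le s$ holds exactly when this quantity is nonpositive. By the central limit theorem, $(\theta_i-16\gamma^2/9)/\gamma$ has a nondegenerate normal limit. Thus $b_n^2:=\operatorname{Var}V\ge L$ for large $n$. The random summands are $O(\gamma^2)=o(b_n)$, and $\E V=o(b_n)$. Lindeberg's theorem gives $V/b_n\Rightarrow\xi$.

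\textbf{The count of arm 1.} The index of arm~1 always exceeds $1$. So $N_i(n)\le\theta_i$ for $i\ge2$, and $N_1(n)\ge V$.

Suppose arm~1 is selected at a decision time $t<n$ with count at least $r:=k^3\log n$. All indices at time $t$ are then at most $1+\gamma/\sqrt r$. Since $k\sqrt{k/r}\to0$, each constant arm has count at least $(\gamma_t/\gamma)^2(k-2/3)$. As $t\ge K$ is large, $(\gamma_t/\gamma)^2\ge(t/n)^{1/5}$. Summing over the constant arms gives $t\ge(t/n)^{1/5}n(1-1/k)$. Therefore
\[
(\gamma_t/\gamma)^2\ge(1-1/k)^{1/4}\ge1-1/(3k).
\]
Each constant arm thus has count greater than $k-1$, and so equal to $k$. For a noisy arm, replacing $\gamma_t$ by $\gamma$ raises the index to at most $1+\gamma/\sqrt r+\gamma/k\le1+\gamma^{-7}$. By \eqref{hole}, that value is at most $1$, so the count equals $\theta_i$. In this case $N_1(n)=V$.

We have shown that $\max(V,0)\le N_1(n)\le\max(V,r+1)$. Since $3a<3/7$, we have $r=o(b_n)$, and the theorem follows. \hfill$\square$

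\section{Proof of Fact~\ref{f1} and Fact~\ref{f2}}\label{pff}

\textbf{Fact~\ref{f1}.} The process $\exp(-\lambda S(s)-\lambda^2s/2)$ is a nonnegative supermartingale started at one. It therefore reaches $e^z$ with probability at most $e^{-z}$. Taking $\lambda=x$ gives the second bound.

The first bound is trivial for $y<1$. For $y\ge1$, cover $[a,b]$ by at most $1+y\log(b/a)$ blocks $[r,re^{1/y}]$, and take $\lambda=y/\sqrt r$ on each. If $Z(s)\le-y$ in the block, the exponent is at least $y^2/2-y^2(\sqrt{s/r}-1)^2/2\ge(y^2-1)/2$. A union bound completes the proof. \hfill$\square$

\textbf{Fact~\ref{f2}.} Let $g_i$ be independent standard normal variables, independent of the $A_i$. Symmetrization and Jensen's inequality bound the left side by $\sqrt{2\pi}\,\E\max_t\sum_ig_iA_i(t)$. Condition on the $A_i$ and set $v(t)=\sum_iA_i(t)^2$. Monotonicity gives $\sum_i(A_i(t)-A_i(s))^2\le v(t)-v(s)$ for $s\le t$.

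By the Sudakov--Fernique inequality, a centered Gaussian process with smaller increment variances has a smaller expected maximum. Comparison with Brownian motion at the times $v(t)$ bounds the conditional expected maximum by $\sqrt{2v(n)/\pi}$. Now take expectations and apply Jensen's inequality. \hfill$\square$

\end{document}
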